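# Computation of bootstrap quantiles for convex M-estimators: a treewidth dichotomy and deterministic algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Sturt showed that the exact bootstrap quantiles of a sample mean can be approximated deterministically in polynomial time, and left other statistics open. We study estimators that minimize a sum of convex losses over a box. First, for losses with values in $[0,1]$ whose interaction graph has bounded treewidth, we approximate every exact bootstrap quantile of the optimal value to within $\delta$, deterministically and in time polynomial in the problem size and $1/\delta$. The number of parameters may grow with the sample, and there is no error in the quantile level. For $\mu$-strongly convex objectives, the same holds for the estimator itself, in time also polynomial in $1/\mu$. Second, unless FPT = W[1], no recursively enumerable, subgraph-closed class of graphs of unbounded treewidth admits such an algorithm for the optimal value. Third, for a fixed number of parameters, we give a relative-error approximation scheme (FPTAS) for the optimal value of losses in $[1,U]$, polynomial in $\log U$, and an exact algorithm for piecewise linear losses with small integer slopes. Applications with a fixed number of covariates include ridge-penalized Cox regression with bounded hazard ratios and the bootstrap-$t$ for least squares. The exponents in the running times are large, and the results are theoretical.

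**Index terms**— Bootstrap method, M-estimation, counting complexity, treewidth, Kac–Rice formula.

## 1 Introduction

Given $n$ observations, many estimators are computed by minimizing an average loss. Examples include logistic regression, quantile regression, penalized splines, and sample average approximations of stochastic programs. The bootstrap [Efron, 1979] measures their variability by solving the problem again on resampled data. There are $n^n$ resamples, so in practice a few thousand are drawn at random, and the reported interval changes from run to run.

Bertsimas and Sturt [2017] removed this randomness for the sample mean by treating the bootstrap as a counting problem. They proved that its exact quantiles are #P-hard to compute, gave an FPTAS and a pseudo-polynomial exact algorithm, and proposed statistics beyond means and moments as future work. Their algorithms summarize a partial resample by a running sum. For a minimizer, the natural summary is an entire convex function, and exponentially many of these can arise even with one parameter.

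We consider the following model. Let $X=[-1,1]^d$, and let $\ell_1,\dots,\ell_N:X\to[0,1]$ be continuous convex functions, called *terms*. The first $n\ge2$ are the losses of the observations. The others are penalties and are not resampled. A resample is a vector in $W=\{w\in\mathbb Z_{\ge0}^n:\sum_i w_i=n\}$, with probability $\mathbb P(w)=n!/(n^n\prod_i w_i!)$. Setting $w_i=n$ for $i>n$, define

$$f_w(\theta)=\frac1n\sum_{i=1}^N w_i\ell_i(\theta),\qquad V(w)=\min_{\theta\in X}f_w(\theta).\tag{1}$$

The exact bootstrap distribution and quantiles of a function $T:W\to\mathbb R$ are

$$G_T(\alpha)=\mathbb P\{T(w)\le\alpha\},\qquad H_T(\beta)=\min\{\alpha:G_T(\alpha)\ge\beta\},\quad 0<\beta\le1.\tag{2}$$

We assume that each term can be evaluated at rational points, to any number of bits, in polynomial time. Our running times omit the polynomial cost of one evaluation. No smoothness is assumed.

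Each term $\ell_i$ depends on a given set $e_i$ of coordinates, its *scope*. The *interaction graph* joins two coordinates when they share a scope. Its treewidth is bounded when $d$ is fixed. It is also bounded in many models where $d$ grows with $n$, such as univariate splines of fixed degree, or a regression with a few covariates and a separate intercept for each hospital.

In this paper, we show that treewidth determines when $H_V(\beta)$ can be approximated in polynomial time. As in Bertsimas and Sturt [2017], the level $\beta$ is part of the input and must be met exactly. Simulation does not provide this guarantee, since a small error in the level can move a quantile a long way.

### 1.1 Literature review

**Deterministic bootstrap computations.** Fisher and Hall [1991] enumerate resamples for small $n$. Pitschel [2019] treats linear bootstrap methods, and Hasegawa [2026] treats functions of a few sums for light-tailed data. The FPTAS of Bertsimas and Sturt [2017] builds on approximate counting of knapsack solutions [Gopalan et al., 2011], for which faster algorithms are now available [Chen et al., 2026, Jin et al., 2026]. Apart from enumeration, these methods concern a fixed number of sums.

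**Distributions of optimal solutions.** Koenker and Bassett [1978] describe the law of regression quantiles through optimal bases. Jørgensen et al. [2011] use bases to compute exact distributions for problems such as the smallest ball enclosing uncertain points. Buchin et al. [2018] study medians of uncertain points, with exact probabilities on the line and approximate ones in higher dimensions. Ando [2019] gives an FPTAS for the distribution of the longest path in an acyclic network of bounded treewidth with uniformly distributed edge lengths.

Treewidth is known to govern the complexity of constraint satisfaction [Grohe, 2007]. For convex objectives, Dong et al. [2021] point out the difficulty of storing the value functions that dynamic programming produces. We know of no earlier polynomial-time algorithm for (2) with general convex losses, even for fixed $d\ge2$.

**Formulas for stationary points.** Our main algorithm uses the change of variables behind the Kac–Rice formula. That formula gives densities of estimators [Skovgaard, 1990], and the same change of variables appears in the analysis of objective perturbation [Chaudhuri et al., 2011]. Writing its determinant with anticommuting variables in order to average over a random objective is an idea of Parisi and Sourlas [1979]. Bodlaender et al. [2015] use determinants for counting on tree decompositions. We also use log-sum-exp smoothing [Nesterov, 2005] and the exponential accuracy of the trapezoidal rule [Trefethen and Weideman, 2014]. Our contribution is to combine these into a finite algorithm whose total error is less than the probability of one resample.

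### 1.2 Contributions and structure

The main contributions are as follows.

1. We approximate all quantiles $H_V(\beta)$ to within $\delta$ in deterministic time $(Nd/\delta)^{O(k)}$, given a tree decomposition with bags of size $k$. For any statistic built from a fixed number of sums of bounded local terms, the algorithm encloses the quantile between those of the best and worst near-minimizers. Under strong convexity, this gives percentile intervals for the estimator (Theorem 3.1 and Corollary 3.1).

2. We show that bounded treewidth is necessary for recursively enumerable, subgraph-closed classes, unless FPT = W[1]. The exponent $O(k)$ is optimal under the Exponential Time Hypothesis. The problem is #P-hard without convexity, and also for exact minimizers without strong convexity (Theorems 2.1–2.3).

3. For fixed $d$, we compute the exact bootstrap distribution of the minimizer of piecewise linear losses with polynomially bounded integer slopes (Theorem 4.1).

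4. For fixed $d$ and convex losses in $[1,U]$, we give an FPTAS for $H_V$ that is polynomial in $\log U$ (Theorem 5.1). Constant losses give the problem solved by Bertsimas and Sturt. For unbounded $d$, this guarantee is #P-hard even on paths.

Section 2 contains the complexity results, and Sections 3 and 4 the approximation and exact algorithms. Section 5 gives the FPTAS and treats other resampling schemes. Section 6 presents two applications, and Section 7 concludes.

## 2 Computational complexity

In this section, we identify the assumptions that an efficient algorithm needs. Hardness for #P is under Turing reductions.

### 2.1 Complexity for large treewidth

Both lower bounds use the fact that a resample can encode a solution of integer equations.

**Lemma 2.1.** *Let $a_1,\dots,a_n,b\in\{-K,\dots,K\}^d$. Deciding whether $\sum_i w_ia_i=b$ for some $w\in W$ reduces to approximating $H_V(1)$ to within $1/(6dKn)$. The terms are affine, and their scopes are singletons and the supports of the $a_i$.*

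*Proof.* Take the losses $\frac12+a_i^T\theta/(2dK)$ and, for each coordinate $v$, the penalty $\frac12-b_v\theta_v/(2dKn)$. Then

$$V(w)=\frac{d+1}2-\frac{\|\sum_i w_ia_i-b\|_1}{2dKn}.$$

The norm is an integer, and $H_V(1)=\max_wV(w)$. □

We will merge several equations into one. If integers $r_j$ satisfy $|r_j|<B$, then $\sum_jr_jB^j=0$ holds only when every $r_j$ is zero.

**Theorem 2.1.** *Let $\mathcal G$ be a recursively enumerable class of graphs that is closed under subgraphs and has unbounded treewidth. Unless FPT = W[1], no algorithm approximates $H_V(\beta)$ to within $\delta$ in time polynomial in $N$, $d$ and $1/\delta$ for all affine terms with interaction graph in $\mathcal G$.*

*Proof.* Graphs of large treewidth contain subdivisions of large walls [Robertson and Seymour, 1986]. Hence the members of $\mathcal G$ of maximum degree at most three have unbounded treewidth. Binary constraint satisfaction on a recursively enumerable class of graphs of unbounded treewidth has no polynomial-time algorithm unless FPT = W[1] [Grohe et al., 2001, Grohe, 2007].

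Take an instance on such a member, with domain $\{1,\dots,q\}$ and at least one allowed pair of values on each edge. Create one observation for each edge and allowed pair, and one filler observation. At a vertex $v$, impose the following linear equations on $w$:

- The observations of each incident edge have total weight one.
- The weighted sum of the values they assign to $v$ is the same for all incident edges.

These are at most five equations, and their residuals are at most $nq$ in absolute value. Merge them in base $nq+1$ to form coordinate $v$ of a system $\sum_iw_ia_i=b$.

The entries are polynomially bounded. Each $a_i$ is supported on the endpoints of its edge, and the filler has $a_i=0$. The system has a solution in $W$ exactly when the instance is satisfiable. Now apply Lemma 2.1. □

**Theorem 2.2.** *Under the Exponential Time Hypothesis, $H_V(\beta)$ cannot be approximated to within $\delta$ in time $g(d)(N/\delta)^{o(d)}$ for any function $g$, even for affine terms.*

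*Proof.* Write each clause of a 3-SAT formula as an equation: its three literals and two new binary variables sum to three. Let $m$ be the total number of variables and equations. By the sparsification lemma [Impagliazzo et al., 2001], the hypothesis excludes time $2^{cm}$ for some $c>0$.

Split the variables evenly into $q$ groups and the equations evenly into $q$ blocks. Create one observation for each assignment to each group, and one filler. Use $q$ equations to select one observation from each group. Given these, every clause residual lies in $[-3,2]$, so each block can be merged in base four.

Lemma 2.1 applies with $d=2q$ and $n,K\le q\,2^{O(m/q)}$. For a large constant $q$, the assumed algorithm would run in time less than $2^{cm}$. □

### 2.2 Complexity of stronger guarantees

The next lemma passes from counting subsets to counting resamples.

**Lemma 2.2.** *Consider $m$ losses and some penalties, with values in $[0,1]$ and not necessarily convex. Let $\mathcal F$ be a family of subsets of $\{1,\dots,m\}$, and let $0<\gamma\le1$. Suppose that the minimum of $\sum_{i\in S}\ell_i$ plus the penalties is zero for $S\in\mathcal F$ and at least $\gamma$ otherwise. Then $|\mathcal F|$ can be computed from polynomially many tests of whether $H_V(\beta)=0$. The tested instances add only constant losses, and satisfy $V(w)\in\{0\}\cup[\gamma/n,\infty)$.*

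*Proof.* Let $n=2m+1$. For $p=1,\dots,m+1$, add $p$ losses equal to zero and $m+1-p$ losses equal to one. Binary search over $\beta$ finds $G_V(0)$. If $\mathcal F$ has $c_t$ sets of size $t$, inclusion–exclusion gives

$$n^nG_V(0)=\sum_{j=0}^m(p+j)^n\sum_{t=j}^m(-1)^{t-j}\binom tj c_t.$$

The inner sums determine the $c_t$ by a triangular system. It remains to show that the matrix $((p+j)^n)_{p,j}$ is nonsingular. Expand its entries as $\sum_t\binom nt(p-\frac12)^t(j+\frac12)^{n-t}$ and apply the Cauchy–Binet formula. Each summand is a positive multiple of a product of two generalized Vandermonde determinants with positive nodes. These products are nonzero and have the same sign. □

**Theorem 2.3.** *Each of the following problems is #P-hard.*

*(a) Approximating $H_V(\beta)$ to within $1/(3n)$, for $d=1$ and nonconvex piecewise linear losses.*

*(b) Approximating $H_V(\beta)$ to within $1/(12n^2)$, for least squares losses and unbounded $d$.*

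*(c) Approximating $H_V(\beta)$ to within a factor of two, for convex terms with values in $[1,U]$, where $U$ is written in binary and the interaction graph is a path.*

*(d) Approximating the quantiles of the exact minimizer to within $1/2$, for $d=1$ and affine losses, even when the minimizer is always unique.*

*Proof.* The first three parts use Lemma 2.2.

(a) Given a graph, assign distinct points $\theta_e\in[-1,1]$, including both endpoints, to its edges. For a vertex $i$, let $\ell_i$ interpolate the values $\ell_i(\theta_e)=\mathbb 1\{i\in e\}$ linearly. Then $\mathcal F$ consists of the sets that are not vertex covers, and $\gamma=1$. Counting vertex covers is #P-hard [Valiant, 1979].

(b) Given a graph with $m$ edges and terminals $s,t$, fix $\theta_s=0$ and $\theta_t=1$. Give the edge $uv$ the loss $(\theta_u-\theta_v)^2/4$. Then $\mathcal F$ consists of the edge sets that do not connect the terminals, and $\gamma=1/(4m)$. Counting these is #P-hard [Valiant, 1979].

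(c) Take a knapsack instance with positive integer sizes $a_i$ and integer capacity $0\le b<A=\sum_ia_i$. Fix $\theta_0=0$. Use the losses $(\theta_{i-1}-\theta_i+a_i/A)_+/3$ and the penalties $(\theta_{i-1}-\theta_i)_+/3$ and $(\theta_m-b/A)_+/3$. By telescoping, $\mathcal F=\{S:\sum_{i\in S}a_i\le b\}$ and $\gamma=1/(3A)$. Counting these sets is #P-hard [Dyer et al., 1993].

In each tested instance, replace every term $\ell$ by $1+4Nn\ell/\gamma$. The optimal value is then either $N-n+1$ or at least five times as large.

(d) For integers $z_i$ and $\alpha$, take $\ell_i(\theta)=\frac12+c(z_i-(\alpha+\frac12)/n)\theta$ with $c>0$ small. The minimizer is $1$ if $\sum_iw_iz_i\le\alpha$, and is $-1$ otherwise. Binary search over $\beta$ gives the probability of this event, which is #P-hard to compute [Bertsimas and Sturt, 2017, Theorem 2.1]. □

## 3 A deterministic approximation algorithm for bounded treewidth

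In this section, we prove the main result. We are given a tree decomposition of the interaction graph with at most $k\le d$ coordinates in each bag. For fixed $k$, one can be found in linear time if it exists [Bodlaender, 1996].

A *$\delta$-solution* for $w$ is a rational $\theta\in X$ with $f_w(\theta)\le V(w)+\delta$. We consider statistics

$$T(w,\theta)=\psi\Big(\sum_{i=1}^Nw_im_i(\theta)\Big).\tag{3}$$

Here $m_i(\theta)\in\{-M,\dots,M\}^r$ depends only on the coordinates in $e_i$, and $\psi$ is rational-valued. Both are computable in polynomial time. Let $T^-(w)$ and $T^+(w)$ be the smallest and largest values of $T(w,\theta)$ over all $\delta$-solutions.

**Theorem 3.1.** *For $0<\delta\le1$, a deterministic algorithm with running time $(NdM/\delta)^{O(k+r)}$ returns a step function $\mathcal H$ such that*

$$H_{T^-}(\beta)\le\mathcal H(\beta)\le H_{T^+}(\beta)\qquad\text{for all }\beta\in(0,1].$$

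**Corollary 3.1.** *(a) All quantiles $H_V(\beta)$ can be approximated to within $\delta$ in deterministic time $(Nd/\delta)^{O(k)}$.*

*(b) Let $\hat\theta(w)$ minimize $f_w$, and let $H$ be the quantile function of $c^T\hat\theta(w)$, where $c$ is rational and $\|c\|_2\le1$. If every $f_w$ is $\mu$-strongly convex for a given $\mu\in(0,1]$, then all $H(\beta)$ can be approximated to within $\delta$ in deterministic time $(Nd/(\mu\delta))^{O(k)}$.*

*(c) If strong convexity in (b) fails on a set of resamples of probability at most $\epsilon$, the same output satisfies $H(\beta-\epsilon)-\delta\le\mathcal H(\beta)\le H(\beta+\epsilon)+\delta$ for $\epsilon<\beta\le1-\epsilon$.*

*Proof.* For (a), let $m_i$ be an integer within one of $2N\ell_i/\delta$, and let $\psi(y)=\delta y/(2Nn)$. Then $|T-f_w|\le\delta/2$. Apply the theorem with $\delta/2$.

For (b), add a zero penalty for each coordinate $v$, and let its $m_i$ be an integer within one of $2dc_v\theta_v/\delta$. Set the other $m_i$ to zero and $\psi(y)=\delta y/(2dn)$. Then $|T-c^T\theta|\le\delta/2$. Every $(\mu\delta^2/8)$-solution lies within $\delta/2$ of $\hat\theta(w)$, so $|T^\pm-c^T\hat\theta|\le\delta$. In (c), this last bound holds outside a set of probability $\epsilon$. □

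Theorem 2.1 and part (a) together give the dichotomy.

The proof of Theorem 3.1 assigns to each resample a set of weights on a grid, concentrated on its near-minimizers. Weights of the form $e^{-\tau f_w}$ would need a normalizing constant that depends on $w$, which prevents summing over resamples. We instead use a Jacobian determinant, for which convexity makes the total weight equal to one for every $w$.

### 3.1 Smoothing the losses

Set

$$\Lambda=\lceil6N/\delta\rceil,\qquad\eta=1/\Lambda,\qquad\lambda=\eta/d,\qquad\tau=\lceil\Lambda k\log(2k\Lambda^2+1)\rceil.$$

For each term, let $Y_i=(\eta\mathbb Z\cap[-1,1])^{e_i}$ and $A_i=(\frac\eta k\mathbb Z\cap[-\Lambda,\Lambda])^{e_i}$. For $y\in Y_i$, compute a rational $q_i(y)\in[\ell_i(y),\ell_i(y)+\eta]$. For $a\in A_i$, define the affine function

$$L_{i,a}(x)=\min_{y\in Y_i}\{q_i(y)+a^T(x-y)\},$$

where only the coordinates in $e_i$ are used. On all of $\mathbb R^d$, put

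$$F_i(x)=\frac1\tau\log\sum_{a\in A_i}e^{\tau L_{i,a}(x)},\qquad F_w(x)=\frac1n\sum_{i=1}^Nw_iF_i(x)+\frac\lambda2\|x\|_2^2.$$

Let $\bar x$ be the coordinatewise projection of $x$ onto $X$, and let $\pi(x)=(1-\eta)\bar x$. We call $x$ *good* for $w$ if $\|\nabla F_w(x)\|_\infty\le\lambda$.

**Lemma 3.1.** *If $x$ is rational and good for $w$, then $\pi(x)$ is a $\delta$-solution for $w$.*

*Proof.* Let $p_i=\max_aL_{i,a}$. The choice of $\tau$ gives $p_i\le F_i\le p_i+\eta$. We first show that

$$\ell_i(\pi(x))\le F_i(x)+2\eta\qquad\text{for all }x\in\mathbb R^d.\tag{4}$$

Take a slope $a$ that attains $p_i(\bar x)$, and reset $a_v=\Lambda\operatorname{sign}(x_v)$ wherever $|x_v|>1$. This does not decrease any $a^T(\bar x-y)$, and it makes $a^T(x-\bar x)\ge0$. Hence $p_i(x)\ge p_i(\bar x)$.

Rounding a slope in $[-\Lambda,\Lambda]^{e_i}$ to $A_i$ changes $a^T(\bar x-y)$ by at most $\eta$. The minimax theorem and the convexity of $\ell_i$ therefore give a point $y\in[-1,1]^{e_i}$ with

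$$\ell_i(y)+\Lambda\|\bar x-y\|_1\le p_i(\bar x)+\eta.\tag{5}$$

If $\|\bar x-y\|_1>\eta$, the left side is at least $1\ge\ell_i(\pi(x))$. Otherwise, on $e_i$ we have $\pi(x)=(1-\eta)y+\eta b$ with $b\in[-1,1]^{e_i}$, so $\ell_i(\pi(x))\le\ell_i(y)+\eta$. This proves (4).

Next, let $\theta$ minimize $f_w$. The cube $(1-\eta)\theta+\eta X$ contains a point $z\in(\eta\mathbb Z)^d$. There $F_i(z)\le q_i(z)+\eta\le\ell_i(\theta)+3\eta$. Since $\sum_iw_i/n\le N$, we get $\min F_w\le V(w)+3N\eta+\eta/2$.

Finally, $F_w$ is $\lambda$-strongly convex. A good $x$ thus satisfies $F_w(x)-\min F_w\le\|\nabla F_w(x)\|_2^2/(2\lambda)\le\eta/2$. With (4), this gives $f_w(\pi(x))\le V(w)+(5N+1)\eta\le V(w)+\delta$. □

### 3.2 A discrete Kac–Rice formula

Define

$$Q=7dN\tau\Lambda^2,\quad\sigma=Q^{-3},\quad h=Q^{-11},\quad\mathcal X=h\mathbb Z\cap[-2Q^2,2Q^2],\quad\Omega=h\mathbb Z\cap[-Q^5,Q^5].$$

The number $Q$ is polynomial in $Nd/\delta$, and $Q\ge\max\{d,1/\lambda,252n^3\}$. Let $\varphi$ be the normal density with mean zero and variance $\sigma^2$. We approximate it by the real function

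$$\tilde\varphi(u)=\frac h{2\pi}\sum_{\omega\in\Omega}e^{-\sigma^2\omega^2/2+\mathrm i\omega u}.$$

The weight of a point $x\in\mathcal X^d$ is

$$\nu_w(x)=h^d\det\nabla^2F_w(x)\prod_{v=1}^d\tilde\varphi(\partial_vF_w(x)).\tag{6}$$

**Lemma 3.2.** *For every $w\in W$, there is a probability distribution on the good points of $\mathcal X^d$ whose $\ell^1$ distance from $\nu_w$ is at most $4e^{-Q}$.*

*Proof.* Let $\rho(x)=\det\nabla^2F_w(x)\prod_v\varphi(\partial_vF_w(x))$. As $F_w$ is smooth and strongly convex, $\nabla F_w$ is a diffeomorphism of $\mathbb R^d$ with positive Jacobian determinant. Hence $\rho\ge0$ and $\int\rho=1$. We discretize this identity in four steps.

*Step 1: bounds on a complex strip.* Let $z=x+\mathrm iy$ with $\|y\|_\infty\le1/Q$. Each $e^{\tau L_{i,a}(z)}$ has argument at most $\tau\Lambda d/Q<1$ in absolute value. Since $\cos1>1/2$, the ratios

$$\gamma_a=e^{\tau L_{i,a}(z)}\Big/\sum_{a'}e^{\tau L_{i,a'}(z)}$$

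are holomorphic near the strip and satisfy $\sum_a|\gamma_a|\le2$. We have

$$\nabla F_i=\sum_a\gamma_aa,\qquad\nabla^2F_i=\tau\Big(\sum_a\gamma_aaa^T-\nabla F_i\nabla F_i^T\Big).$$

Their entries are at most $2\Lambda$ and $6\tau\Lambda^2$ in modulus, respectively. Consequently,

$$|\partial_vF_w(z)-\lambda x_v|\le Q,\qquad|\det\nabla^2F_w(z)|\le d!\,Q^d\le Q^{2d}.\tag{7}$$

Put $\chi(u)=\exp(-(\lambda|u|-Q)_+^2/(4\sigma^2))$. Both $\int\chi$ and $h\sum_{u\in h\mathbb Z}\chi(u)$ are at most $3Q^2$. By (7),

$$|\rho(x+\mathrm iy)|\le\big(Q^5e^{Q^8/2}\big)^d\prod_v\chi(x_v).$$

It follows that $\int|\rho(x+\mathrm iy)|\,dx\le e^{Q^9}$.

*Step 2: replacing the integral by a sum.* Shifting the contour in each coordinate gives $|\int\rho(x)e^{-\mathrm iu^Tx}dx|\le e^{Q^9-\|u\|_1/Q}$ for $u\in\mathbb R^d$. Both $\rho$ and its Fourier transform decay exponentially, so Poisson summation applies. It yields

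$$\Big|h^d\sum_{x\in(h\mathbb Z)^d}\rho(x)-1\Big|\le e^{Q^9}\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-2\pi Q^{10}\|j\|_1}\le e^{-Q}.$$

*Step 3: discarding points that are not good.* At such a real point, (7) gives

$$e^{-\|\nabla F_w(x)\|_2^2/(2\sigma^2)}\le e^{-\lambda^2/(4\sigma^2)}\prod_v\chi(x_v).$$

Since $\lambda/\sigma\ge Q^2$, these points contribute at most $(3Q^7)^de^{-Q^4/4}\le e^{-Q}$ to $h^d\sum\rho$. The good grid points therefore have total mass within $2e^{-Q}$ of one. By (7), they all lie in $\mathcal X^d$.

*Step 4: replacing $\varphi$ by $\tilde\varphi$.* On $\mathcal X^d$ we have $|\partial_vF_w|\le3Q^2$. If the sum defining $\tilde\varphi(u)$ ran over all of $h\mathbb Z$, it would equal $\sum_{j\in\mathbb Z}\varphi(u+2\pi j/h)$. The omitted frequencies contribute at most $Q^3e^{-Q^4/2}$. Hence $|\tilde\varphi(u)-\varphi(u)|\le e^{-Q^4/3}$ for $|u|\le3Q^2$. Both functions are at most $Q^3$ in absolute value there, so

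$$\sum_{x\in\mathcal X^d}|\nu_w(x)-h^d\rho(x)|\le d\,(5Q^7)^de^{-Q^4/3}\le e^{-Q}.$$

Now restrict $h^d\rho$ to the good points and normalize it. The replacement, the restriction and the normalization cost at most $e^{-Q}$, $e^{-Q}$ and $2e^{-Q}$. □

### 3.3 A dynamic programming algorithm

For $y\in\mathbb Z^r$, we wish to compute

$$P(y)=\sum_{w\in W}\mathbb P(w)\sum_{x\in\mathcal X^d}\nu_w(x)\,\mathbb 1\Big\{\sum_iw_im_i(\pi(x))=y\Big\}.\tag{8}$$

We express it through factors that each involve one scope.

Let $\xi_1,\zeta_1,\dots,\xi_d,\zeta_d$ be generators of an exterior algebra, so that they anticommute and square to zero. For a $d\times d$ matrix $K$, write $\langle K\rangle=\sum_{u,v}K_{uv}\xi_u\zeta_v$. Elements of even degree commute. Therefore

$$e^{\langle K+K'\rangle}=e^{\langle K\rangle}e^{\langle K'\rangle},\qquad e^{\langle K\rangle}=\prod_u\Big(1+\xi_u\sum_vK_{uv}\zeta_v\Big).$$

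In particular, the coefficient of $\xi_1\zeta_1\cdots\xi_d\zeta_d$ in $e^{\langle K\rangle}$ is $\det K$.

Let $s$ and $t=(t_1,\dots,t_r)$ be commuting formal variables. For $x\in\mathcal X^d$ and $\omega\in\Omega^d$, define

$$E_i=t^{m_i(\pi(x))}\exp\Big(\frac{\mathrm i\omega^T\nabla F_i(x)+\langle\nabla^2F_i(x)\rangle}n\Big),$$

$$\Phi_i=\begin{cases}\sum_{j=0}^ns^jE_i^j/j!,&i\le n,\\ E_i^n,&i>n,\end{cases}\qquad\Psi_v=\frac{h^2}{2\pi}e^{-\sigma^2\omega_v^2/2+\mathrm i\lambda\omega_vx_v}(1+\lambda\xi_v\zeta_v).$$

The factor $\Phi_i$ involves $x_v,\omega_v,\xi_v,\zeta_v$ only for $v\in e_i$.

**Lemma 3.3.** *The number $P(y)$ is the coefficient of $s^nt^y\,\xi_1\zeta_1\cdots\xi_d\zeta_d$ in*

$$\frac{n!}{n^n}\sum_{x\in\mathcal X^d}\sum_{\omega\in\Omega^d}\prod_{v=1}^d\Psi_v\prod_{i=1}^N\Phi_i.\tag{9}$$

*Proof.* The coefficient of $s^n$ in $\frac{n!}{n^n}\prod_i\Phi_i$ is $\sum_w\mathbb P(w)\prod_iE_i^{w_i}$. For a fixed $w$, the product $\prod_v\Psi_v\prod_iE_i^{w_i}$ equals

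$$h^d\,t^{\sum_iw_im_i(\pi(x))}\,e^{\langle\nabla^2F_w(x)\rangle}\prod_v\frac h{2\pi}e^{-\sigma^2\omega_v^2/2+\mathrm i\omega_v\partial_vF_w(x)}.$$

Summing over $\omega$ produces the factors $\tilde\varphi$ in (6). The top exterior coefficient produces the determinant. □

We evaluate (9) by eliminating one coordinate at a time. To eliminate $v$, multiply the current factors that involve $v$ and sum over $(x_v,\omega_v)$. Write the result as $\xi_v\zeta_vA$ plus monomials that lack $\xi_v$ or $\zeta_v$, and keep $A$ as a new factor.

The other factors do not involve $v$, and all factors have even degree. The step therefore preserves the required coefficient. Each scope is a clique, so it lies in a bag. Eliminating from the leaves of the tree decomposition then ensures that every product involves at most $k$ coordinates.

> **Algorithm 1:** Given the terms, a statistic (3) and $\delta$, determine $\mathcal H$.
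>
> **Step 1:** Compute the functions $L_{i,a}$, and tabulate the factors $\Phi_i$ and $\Psi_v$.
>
> **Step 2:** Eliminate all coordinates, discarding powers of $s$ above $n$, and read off the numbers $P(y)$.
>
> **Step 3:** For each value $\alpha=\psi(y)$ with $\|y\|_\infty\le nNM$, round $\sum_{y':\psi(y')\le\alpha}P(y')$ to the nearest multiple $\mathcal G(\alpha)$ of $n^{-n}$.
>
> **Step 4:** Return $\mathcal H(\beta)=\min\{\alpha:\mathcal G(\alpha)\ge\beta\}$.

### 3.4 Bit complexity and correctness

*Proof of Theorem 3.1.* Each table has at most $(4|\mathcal X||\Omega|)^k(n+1)(2nNM+1)^r$ entries, and at most $N+2d$ products of tables are needed.

To control the precision, let the norm of a table be the sum of the moduli of its entries. This norm is submultiplicative, and it does not increase under summation or extraction of coefficients. Each initial table has at most $2^{Q^{O(1)}}$ nonzero entries and norm at most $2^{Q^{O(1)}}$. The output is multilinear in these $N+d$ tables. Rounding their entries to $Q^{O(1)}$ binary places therefore changes $(P(y))_y$ by at most $e^{-Q}$ in $\ell^1$.

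After this rounding we use exact arithmetic, and take real parts at the end. All numbers have $Q^{O(1)}$ bits, and each initial entry takes time $Q^{O(k)}$ to compute. This proves the bound on the running time.

For correctness, replace each $\nu_w$ in (8) by the distribution from Lemma 3.2. By Lemma 3.1, it is supported on points with $T^-(w)\le T(w,\pi(x))\le T^+(w)$. The sum computed in Step 3 thus lies in

$$[\,G_{T^+}(\alpha)-5e^{-Q},\ G_{T^-}(\alpha)+5e^{-Q}\,].$$

Both $G_{T^\pm}(\alpha)$ are multiples of $n^{-n}$, and $5e^{-Q}<n^{-n}/2$. Rounding gives $G_{T^+}(\alpha)\le\mathcal G(\alpha)\le G_{T^-}(\alpha)$, with no error term. Every value of $T^\pm$ occurs among the $\alpha$ in Step 3, so the inequalities for the quantiles follow. □

## 4 An exact algorithm for piecewise linear losses

In this section and Section 5.1, $d$ is fixed and there are no penalties. The *support* of $w$ is $\{i:w_i>0\}$.

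A *cell* is a set $\{w\in W:\sum_iw_ig_i\in R\}$, where the $g_i$ are integer vectors and $R$ is an explicit list. Below, the $g_i$ always have polynomially bounded entries and dimension bounded in terms of $d$. The number of resamples in a cell is a sum of coefficients of $(\sum_it^{g_i})^n$. It can thus be computed in polynomial time, as in Bertsimas and Sturt [2017, Section 4]. The intersection of two cells is again a cell.

**Theorem 4.1.** *Fix $d$. Let $p_i(x)=\max_{a\in A_i}(a^Tx-c_{i,a})$, where $\emptyset\ne A_i\subseteq\{-D,\dots,D\}^d$ and the $c_{i,a}$ are rational. Let $x(w)$ be the lexicographically smallest minimizer of $\sum_iw_ip_i$ on a rational box. In time polynomial in $D$ and the input length, one can partition $W$ into at most $d!(2nD+2)^d$ cells, on each of which $x(w)$ is a known constant. In particular, the bootstrap distribution of $x(w)$ can be computed exactly.*

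*Proof.* Consider the polyhedron of pairs $(x,y)\in\mathbb R^{d+n}$ with $x$ in the box and $y_i\ge a^Tx-c_{i,a}$ for all $i$ and $a\in A_i$. Apply the standard perturbation, which relaxes the $j$-th inequality by $\varepsilon^j$ for a sufficiently small $\varepsilon>0$. Every vertex then has exactly $d+n$ tight inequalities, and these form a feasible basis of the unperturbed polyhedron. At a vertex, each index $i$ has a tight inequality. Hence the set $J$ of indices with more than one has size at most $d$.

*Counting the vertices.* We use the volume argument familiar from mixed subdivisions [Huber and Sturmfels, 1995]. At a vertex $(x,y)$, take the convex hull of the tight slopes of each $i$. For each tight side of the box, take the segment from zero to its outer unit normal. Let $Z$ be the Minkowski sum of all these sets.

The tight inequalities have full rank, so $Z$ is a full-dimensional lattice polytope in $[-nD-1,nD+1]^d$. Its volume is at least $1/d!$. Let $p$ be the sum of the perturbed $p_i$, restricted to the perturbed box. Then $Z\subseteq\partial p(x)$. For $u$ in the interior of $Z$, the point $x$ is therefore the unique minimizer of $p(\cdot)-u^T(\cdot)$.

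As $x$ determines the vertex, different vertices give polytopes with disjoint interiors. There are thus at most $d!(2nD+2)^d$ vertices. They can be listed by simplex pivots.

*Assigning resamples to vertices.* For each $w$, minimize

$$\Big(\sum_iw_iy_i,\ x_1,\dots,x_d,\ \sum_iy_i\Big)$$

lexicographically over the perturbed polyhedron. The optimum is a unique vertex. A vertex is optimal exactly when this objective is lexicographically nonnegative along its $d+n$ edge directions. The directions do not depend on $\varepsilon$. The same basis is therefore optimal without the perturbation, and it gives $x(w)$.

For $i\notin J$, let $a_i$ be the tight slope. The edge that releases this inequality only increases $y_i$, and always passes the test. Along any other edge direction $(u,u')$, we have $u_i'=a_i^Tu$ for all $i\notin J$. The test thus depends on $w$ only through $\sum_{i\notin J}w_ia_i$ and $(w_j)_{j\in J}$. Hence the resamples assigned to a vertex form a cell. □

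For example, the theorem gives the exact bootstrap distribution of median regression with a fixed number of small integer covariates and arbitrary rational responses.

## 5 Extensions

### 5.1 Relative error in fixed dimension

The running time in Section 3 is polynomial in the range of the losses. For fixed $d$, it can be made polynomial in the logarithm of the range.

**Theorem 5.1.** *Fix $d$, and let $\ell_1,\dots,\ell_n:X\to[1,U]$ be continuous and convex. For $0<\epsilon\le1$, in deterministic time polynomial in $n$, $1/\epsilon$ and $\log U$, one can partition $W$ into cells $C$ and compute their exact probabilities, points $\theta_C\in X$, and numbers $v_C$ such that*

$$V(w)\le f_w(\theta_C)\le v_C\le(1+\epsilon)V(w)\qquad\text{for all }w\in C.$$

*The quantiles $\mathcal H$ of $v_C$ thus satisfy $H_V(\beta)\le\mathcal H(\beta)\le(1+\epsilon)H_V(\beta)$ for every $\beta$.*

We first make the losses piecewise linear. We then group the resamples by scale and apply Theorem 4.1 to each group. Two known results are used.

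- Every finite family of compact convex sets in $\mathbb R^d$ has at most $2d$ members whose intersection has volume at most $d^{2d^2}$ times that of the whole intersection [Bárány et al., 1982].
- Suppose that a convex body $K$ is given by a weak membership oracle, a ball inside it, and a ball containing it. In polynomial time, one can approximately minimize a linear function over $K$. One can also find an affine map $A$ with $A(c_dX)\subseteq K\subseteq A(X)$, where $c_d>0$ depends only on the dimension [Grötschel et al., 1988, Chapter 4].

**Lemma 5.1.** *In polynomial time, one can find a finite $Y\subset X$, containing the corners of $X$, such that $\min_Yf_w\le(1+\epsilon)V(w)$ for every $w$.*

*Proof.* Write $K(B,L)=\{\theta\in X:\ell_i(\theta)\le L\text{ for }i\in B\}$. For each nonempty $B$ of size at most $2d$, minimize $\max_{i\in B}\ell_i$ approximately over its truncated epigraph. This gives $\theta_B\in X$ and a number $u_B$ with

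$$\max_{i\in B}\ell_i(\theta_B)\le u_B\le\min_X\max_{i\in B}\ell_i+1.$$

Consider each power of two $L$ with $\max\{4,2u_B\}\le L\le8nU$. The body $K(B,L)$ contains $(1-1/U)\theta_B+X/U$. A point of $K(B,L+s)$ enters $K(B,L)$ after moving a distance $O(s)$ toward $\theta_B$, so evaluations give a weak membership oracle. Compute the map $A$ for this body. Add to $Y$ the points of $A(X\cap\frac{c\epsilon}n\mathbb Z^d)$ that lie in $X$, where $c>0$ is a small constant depending on $d$.

Now let $w$ have support $S$ and minimizer $\theta$. Choose a power of two with $4nV(w)\le L<8nV(w)$. Take $B\subseteq S$ from the theorem of Bárány et al., applied to the sets $K(\{i\},L)$. Since $\ell_i(\theta)\le nV(w)$ for $i\in S$, we have $u_B\le L/4+1\le L/2$. The pair $(B,L)$ was therefore considered.

The convex set $A^{-1}(K(S,L))\subseteq X$ has volume bounded below in terms of $d$. It thus contains a cube whose side is bounded below in terms of $d$. With $t=\epsilon/(8n)$ and $c$ small enough, the set $(1-t)\theta+tK(S,L)$ contains a point of $Y$. On this set, $f_w\le V(w)+tL\le(1+\epsilon)V(w)$. □

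Evaluate each loss on $Y$ from above, with error at most $\epsilon$. Let $\bar\ell_i$ be the lower convex envelope of these values, and define $\bar f_w$ and $\bar V$ as in (1). The envelopes are piecewise linear and can be described by inequalities in polynomial time. They satisfy

$$\ell_i\le\bar\ell_i\le U+1,\qquad\bar V\le(1+2\epsilon)V.$$

Put $\rho=1/(d2^{d+1})$.

**Lemma 5.2.** *In polynomial time, one can partition $W$ into cells, each with an index set $I$, a number $\kappa\ge1$ and an invertible affine map $A$, such that every $w$ in the cell satisfies the following:*

1. *The support of $w$ lies in $I$, and $\bar V(w)\ge\kappa/n$.*
2. *Every minimizer of $\bar f_w$ lies in $A(X)$.*
3. *The set $A(\rho X)$ lies in $X$, and $\bar\ell_i\le2n\kappa$ on it for all $i\in I$.*

*Proof.* We partition supports by optimal bases, following the idea of Jørgensen et al. [2011]. Let $P_0$ be a polytope and $P_1,\dots,P_n$ polyhedra in $\mathbb R^q$, all with a common point. For a set $S$, minimize a linear function over $P_0\cap\bigcap_{i\in S}P_i$. Perturb the inequalities as in Section 4 and break ties lexicographically, so that the optimal basis is unique.

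Let $B$ be the set of indices $i\ge1$ that contribute to this basis. Let $I$ be the set of indices whose perturbed polyhedra contain the basic solution. Then $|B|\le q$, and the basis is optimal exactly for the sets $S$ with $B\subseteq S\subseteq I$. Enumerating $B$ thus partitions all sets into at most $(n+1)^q$ such intervals. On each interval, the unperturbed programs have a known common optimal solution.

First apply this to the minimization of $u$ subject to $\theta\in X$, $0\le u\le U+1$, and $\bar\ell_i(\theta)\le u$ for $i\in S$. On an interval with $I\neq\emptyset$, let $(\theta^0,\kappa)$ be the common solution. Then $\kappa\ge1$ and $\kappa/n\le\bar V(w)\le\kappa$. The polytope

$$K(S)=\{\theta\in X:\bar\ell_i(\theta)\le2n\kappa\text{ for }i\in S\}$$

contains the minimizers of $\bar f_w$ when $w$ has support $S$. It also contains a neighborhood of $\theta^0$ in $X$, so it is full-dimensional.

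For $j=1,\dots,d$, choose a nonzero linear functional $u_j$ that vanishes on $\theta^l-\theta^0$ for $l<j$. Refine the current interval twice, using only its indices in $I$, so that a maximizer and a minimizer of $u_j$ on $K(S)$ are constant. Let $\theta^j$ be the one with the larger value of $|u_j(\theta-\theta^0)|$. After rescaling $u_j$,

$$|u_j(\theta-\theta^0)|\le u_j(\theta^j-\theta^0)=1\qquad\text{on }K(S).$$

If $\theta^0+\sum_j\lambda_j(\theta^j-\theta^0)\in K(S)$, then $|\lambda_j|\le1+\sum_{l>j}|\lambda_l|$, so $|\lambda_j|\le2^{d-j}$. Conversely, every $\lambda\in[0,1/d]^d$ gives a point of $K(S)$. The substitution $\lambda_j=2^dx_j+1/(2d)$ therefore defines $A$ with $A(\rho X)\subseteq K(S)\subseteq A(X)$. This holds throughout the final interval, including for $S=I$.

Each final interval has $|B|\le2d^2+d+1$. It is determined by $(w_i)_{i\in B}$ and $\sum_{i\notin I}w_i$, so it is a cell. □

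*Proof of Theorem 5.1.* Fix a cell from Lemma 5.2. For $x\in X$, let $\hat\ell_i(x)=\bar\ell_i(A(x))/(2n\kappa)$, with value $+\infty$ if $A(x)\notin X$. The minimum of $\frac1n\sum_iw_i\hat\ell_i$ is $\hat V=\bar V(w)/(2n\kappa)\le1$.

Put $\delta=1/\lceil6n^2/\epsilon\rceil$ and $\Lambda=2n/(\delta\rho)$. For $i\in I$, define

$$p_i(x)=\max_a\min_{y\in X}\{\hat\ell_i(y)+a^T(x-y)\},\qquad a\in\big(\tfrac\delta d\mathbb Z\cap[-\Lambda,\Lambda]\big)^d.$$

Set $p_i=0$ for $i\notin I$. The intercepts are found by linear programming. Apply Theorem 4.1 to the functions $dp_i/\delta$ on $X$, and refine the cell so that $x=x(w)$ is constant.

We have $p_i\le\hat\ell_i$. As in (5), there are points $y_i\in X$ with $\hat\ell_i(y_i)+\Lambda\|x-y_i\|_1\le p_i(x)+\delta$. Hence

$$\frac1n\sum_{i\in I}w_i\big(\hat\ell_i(y_i)+\Lambda\|x-y_i\|_1\big)\le\hat V+\delta\le2.$$

For $i$ in the support, this gives $\|x-y_i\|_1\le\delta\rho$. Thus $x'=(1-\delta)x$ equals $(1-\delta)y_i+\delta b_i$ for some $b_i\in\rho X$. By property 3, $\hat\ell_i(x')\le\hat\ell_i(y_i)+\delta$. The weighted average of the $\hat\ell_i(x')$ is therefore at most $\hat V+2\delta\le3$. In particular, $\theta_C=A(x')$ lies in $X$.

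Finally, let $g_i=\lceil\min\{\hat\ell_i(x'),3n\}/\delta\rceil$. Refine the cell by the value of $\sum_iw_ig_i$, and set $v_C=2\kappa\delta\sum_iw_ig_i$. Then

$$f_w(\theta_C)\le v_C\le\bar V(w)+6n\kappa\delta\le(1+\epsilon)\bar V(w)\le(1+5\epsilon)V(w).$$

Replacing $\epsilon$ by $\epsilon/5$ completes the proof. □

### 5.2 Other resampling methods

The law of $w$ enters Theorem 3.1 only through (9) and the final rounding. The theorem therefore extends to three other schemes.

- For the $m$-out-of-$n$ bootstrap with $m\le n$, replace the total weight $n$ by $m$, and use the prefactor $m!/n^m$.
- For subsamples of size $m$ drawn without replacement, also take $\Phi_i=1+sE_i$ for $i\le n$, and use the prefactor $1/\binom nm$.
- For resampling within a fixed number of strata, such as treatment arms, use one variable $s$ and one multinomial prefactor for each stratum.

In each case the probabilities have a known common denominator of at most $n^n$, which is used in Step 3.

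## 6 Applications

### 6.1 Cox regression

The partial likelihood of Cox [1972] is not a sum of losses of individual subjects. We show that it fits our model after adding $2n$ parameters along a path.

Suppose that the $n$ observed times are distinct and sorted in decreasing order. Subject $i$ has an event indicator $\Delta_i\in\{0,1\}$ and covariates $z_i\in\mathbb Q^q$ with $\|z_i\|_1\le K$. For $\gamma\in[-1,1]^q$, let $S_i=\sum_{j\le i}w_je^{z_j^T\gamma}$. With the convention of Breslow [1974] for repeated subjects, a resample has the objective

$$L_w(\gamma)=\frac1n\sum_{i:\,w_i\Delta_i>0}w_i(\log S_i-z_i^T\gamma).$$

**Corollary 6.1.** *Fix $q$, let $0<\mu\le1$, and let $\hat\gamma(w)$ minimize $L_w(\gamma)+\frac\mu2\|\gamma\|_2^2$ on $[-1,1]^q$. Every exact bootstrap quantile of each coordinate of $\hat\gamma$ can be approximated to within $\delta$ in deterministic time polynomial in the input length, $e^K$, $1/\mu$ and $1/\delta$.*

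*Proof.* Let $0<\epsilon\le1$ and $R=\lceil K+\log(n/\epsilon)\rceil$. Introduce $a_i,b_i\in[-R,R]$, which represent the logarithms of the hazard increments and of the cumulative hazard. Use the convex losses and penalties

$$e^{b_i+z_i^T\gamma}-\Delta_i(a_i+z_i^T\gamma)\qquad\text{and}\qquad\big(\log(e^{a_i}+e^{b_{i+1}})-b_i\big)_+,$$

where $e^{b_{n+1}}=0$. The bags $\{\gamma,a_i,b_i,b_{i+1}\}$ form a path decomposition with $k=q+3$.

When $b_i=\log\sum_{j\ge i}e^{a_j}$ for all $i$, the penalties vanish and the objective is

$$J(\gamma,a)=\frac1n\sum_i\big(e^{a_i}S_i-w_i\Delta_i(a_i+z_i^T\gamma)\big).$$

Minimizing each summand gives $\inf_{a\in\mathbb R^n}J(\gamma,a)=L_w(\gamma)+c_w$, where $c_w$ does not depend on $\gamma$.

At an arbitrary point, let $P$ be the sum of the penalties. Backward induction gives $\log\sum_{j\ge i}e^{a_j}\le b_i+P$. The objective is therefore at least $J(\gamma,a-P\mathbf 1)\ge L_w(\gamma)+c_w$.

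Conversely, given $\gamma$, take $e^{a_i}=w_i/S_i$ when $w_i\Delta_i>0$ and $a_i=-R$ otherwise. Take $b_i=\log\sum_{j\ge i}e^{a_j}$. This point lies in the box, and its objective exceeds $L_w(\gamma)+c_w$ by at most $ne^{K-R}\le\epsilon$.

Add the ridge penalty to both problems. An $\epsilon$-solution of the enlarged problem then gives a $2\epsilon$-solution of the original, so $\|\gamma-\hat\gamma(w)\|_2\le2\sqrt{\epsilon/\mu}$. Choose $\epsilon=\mu\delta^2/16$. All terms have ranges polynomial in $n$, $e^K$ and $1/\epsilon$. Rescale the box, shift the terms and divide them by a common factor. Then apply Theorem 3.1 with the statistic used in Corollary 3.1(b). □

The ridge penalty is used only for strong convexity. Without it, the conclusion of Corollary 3.1(c) holds whenever $L_w$ is $\mu$-strongly convex outside a set of resamples of small probability.

### 6.2 The bootstrap-$t$ for least squares

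Theorem 5.1 gives studentized intervals with no assumption on the conditioning of the data. For observations $(z_i,y_i)\in\mathbb Z^d\times\mathbb Z$ with $n>d$, define

$$s_w=\min_\theta\frac1n\sum_iw_i(y_i-z_i^T\theta)^2,\qquad b_w=\min_{u:\,u_1=1}\frac1n\sum_iw_i(z_i^Tu)^2.$$

Let $\hat\theta(w)$ attain the first minimum, and let $\theta_1^0$ be the estimate from the original sample. The classical $t$-statistic of the first coefficient is

$$T(w)=\sqrt{(n-d)b_w/s_w}\,\big(\hat\theta_1(w)-\theta^0_1\big).$$

We set $T(w)=0$ when $b_ws_w=0$. The case $d=1$ and $z_i=1$ is the studentized mean.

**Corollary 6.2.** *For fixed $d$ and $0<\delta<1$, in deterministic time polynomial in the input length and $1/\delta$, one can compute $\mathcal H$ with $|\mathcal H(\beta)-H_T(\beta)|\le\delta(1+|H_T(\beta)|)$ for all $\beta$.*

*Proof.* By Cramer's rule, there is an integer $R$ of polynomial bit length such that both problems always have minimizers in $[-R,R]^d$, and $s_w,b_w\in\{0\}\cup[1/R,\infty)$. Apply Theorem 5.1 on this box with $\epsilon=\delta^2/(8n)$, once to the losses $1+R(y_i-z_i^T\theta)^2$ and once to $1+R(z_i^Tu)^2$ with $u_1=1$ substituted. Intersect the two partitions.

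On each cell, the numbers $(v_C-1)/R$ give estimates $\tilde s$ and $\tilde b$. An estimate is below $1/R$ exactly when its target is zero, in which case we report zero. Otherwise, each estimate lies between its target and $1+2\epsilon$ times its target. The point $\tilde\theta$ from the first problem has excess residual at most $2\epsilon s_w$, so $b_w(\tilde\theta_1-\hat\theta_1)^2\le2\epsilon s_w$.

Substituting the estimates into $T$ gives $\tilde T=c(T+e)$, with $|c-1|\le\epsilon$ and $|e|\le\sqrt{2n\epsilon}$. Hence $|\tilde T-T|\le\delta(1+|T|)$ for every resample. The law of $\tilde T$ is known exactly. The maps $u\mapsto u\pm\delta(1+|u|)$ are increasing, so the bound passes to the quantiles. □

## 7 Conclusion

We showed that the exact bootstrap quantiles of a bounded convex minimization problem can be approximated deterministically when its treewidth is bounded. For recursively enumerable, subgraph-closed classes, this condition is also necessary unless FPT = W[1]. With a fixed number of parameters, the relative-error guarantee known for the mean holds for the optimal value of all convex losses with values in $[1,U]$.

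The exponents in our running times are large, and we have not implemented the algorithms. Our lower bounds take the level $\beta$ as input, and do not settle the complexity at one fixed level such as $0.975$. Both points are natural subjects for further work.
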